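\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Lt}{\mathcal{L}_\tau}
\newcommand{\Rd}{\mathbb{R}^{\mathrm d}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\cs}{c_{\mathrm{slat}}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Proof of the Last-Iterate Guarantee for\\ General Parameterized Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mondal and Aggarwal showed that the last iterate of their PDR-ANPG algorithm for Constrained Markov Decision Processes (CMDPs) has expected optimality gap and constraint violation $\cO(\epsilon+\eb^{1/6})$, where $\eb$ is the transferred approximation error of the policy class. We give a short, self-contained proof of this theorem with the same assumptions and parameters. The proof does not analyze the iterates. It carries a recent observation about Fisher non-degenerate classes over to the regularized Lagrangian, and shows that \emph{every} policy in the class has optimality gap at most $\sqrt{\eb}$ and constraint violation at most $\sqrt{\eb}/3$. The guarantee therefore holds surely, with a better exponent, and for any algorithm.
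\end{abstract}

\section{Introduction}

In a CMDP, one maximizes a discounted reward subject to a constraint on a second discounted sum. Primal-dual methods for this problem tend to oscillate, so their guarantees usually concern an average of the iterates. A guarantee for the final policy is more useful and is generally harder to prove.

Mondal and Aggarwal \cite[Theorem 1]{MA} obtained such a guarantee for general parameterized policies. Their Primal-Dual Regularized Accelerated Natural Policy Gradient (PDR-ANPG) algorithm reaches error $\cO(\epsilon+\eb^{1/6})$ with $\tilde\cO(\epsilon^{-2}\min\{\epsilon^{-2},\eb^{-1/3}\})$ samples. The proof uses ten lemmas and a corollary. It also imports two duality results and the convergence theorem of Jain et al.\ \cite{Jain} for accelerated stochastic gradient descent (ASGD).

\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering How much of this machinery does the theorem require?}}
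\end{center}

\subsection{Contribution and Challenges}

We prove the theorem in three elementary steps (see Table \ref{tab:compare} for a comparison).
\begin{enumerate}
\item For a fixed multiplier, the Lagrangian is nearly as large as the optimal reward wherever its gradient is small (Lemma \ref{lem:dom}).
\item The Lagrangian is bounded below on $\Rd$. From any parameter, one can therefore go \emph{downhill} to a point with a small gradient. The value there is already large, so the starting value was large too (Lemma \ref{lem:down}).
\item The multiplier $0$ then bounds the optimality gap, and the largest multiplier bounds the constraint violation (Lemma \ref{lem:pen}).
\end{enumerate}
The usual obstacle in a CMDP is that a policy with a good Lagrangian value at one multiplier may be far from feasible. Step 2 removes this obstacle, because its conclusion holds for the same policy at all multipliers.

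\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Proof in \cite{MA} & This work (Theorem \ref{thm:main})\\
\hline
Bias and variance of the sampler & proved & not used\\
ASGD convergence theorem & cited & not used\\
Primal-dual potential recursion & proved & not used\\
Strong duality (original and regularized) & cited & not used\\
\hline
Error bound & $\cO(\epsilon+\eb^{1/6})$ in expectation & $\sqrt{\eb}$ surely\\
\hline
\end{tabular}
\caption{Ingredients and conclusions of the two proofs, under identical assumptions.}
\label{tab:compare}
\end{table}

The proof is in Appendices \ref{app:dom}--\ref{app:main}, and the textbook facts it uses are proved in Appendix \ref{app:aux}. It relies on the assumptions holding on all of $\Rd$, which is how \cite{MA} states them. As a separate supplement, Theorem \ref{thm:local} shows what the algorithm achieves when they hold only on a subset.

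\subsection{Related Works}

\noindent\textbf{Unconstrained MDP:} The transferred approximation error comes from Agarwal et al.\ \cite{AKLM}. Y.~Ding, Zhang and Lavaei \cite[Lemma 4.7]{DZL} combined it with Fisher non-degeneracy to obtain gradient domination, and Step 1 is the regularized form of their argument. Step 2 is a standard smooth case of Ekeland's principle \cite{Eke}. Masiha et al.\ \cite[Theorem 2.1]{MKT} give a related obstruction to global gradient domination.

The closest precedent is the preprint \cite{FND}. It observes that uniform Fisher non-degeneracy, a bounded score and a bounded transferred error already make every policy in the class nearly optimal. This is the central idea of our proof, and priority for it belongs to \cite{FND}. As stated in the introduction of that work, the observation concerns a single objective. We add the treatment of the regularized Lagrangian and of the constraint, and deduce the theorem of \cite{MA}. No result of \cite{FND} is assumed.

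\medskip
\noindent\textbf{Constrained MDP:} The regularized Lagrangian and the potential function used in \cite{MA} are due to D.~Ding et al.\ \cite{DWZR}. Lemma \ref{lem:dom} is also one step of those potential arguments. Lemma \ref{lem:pen} is the classical exact penalty estimate, used for CMDPs in \cite{DZBJ}; we prove it without duality. Last-iterate guarantees for other algorithms appear in \cite{Mon,Lu1,Lu2}. We know of no earlier proof of the theorem of \cite{MA} other than the original.

\section{Notations}

Table \ref{tab:notation} collects the recurring symbols, most of which follow \cite{MA}.

\begin{table}[h]
\centering
\begin{tabular}{c|l}
Notation & Meaning\\
\hline
$V_g^\pi,\ Q_g^\pi,\ A_g^\pi,\ J_g^\pi$ & Value, action value, advantage and return of $\pi$ for the utility $g$\\
$d^\pi,\ \nu^\pi$ & State and state-action occupancy measures\\
$\phi_\theta,\ F(\theta)$ & Score function and Fisher matrix\\
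$\Lt,\ \omega^*_\tau$ & Regularized Lagrangian and its natural gradient\\
$\pi^*,\ \pi_\tau^*$ & Optimal policies of the original and regularized problems\\
$\nu^*$ & Occupancy measure of $\pi_\tau^*$
\end{tabular}
\caption{Recurring symbols.}
\label{tab:notation}
\end{table}

\section{Formulation}

The CMDP has a countable state space $\mathcal S$, an action set $\mathcal A$ of finite size $A$, a transition kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in[0,1)$. Rewards satisfy $r(s,a)\in[0,1]$ and costs satisfy $c(s,a)\in[-1,1]$. Let $\Pi$ be the set of stationary randomized policies. For $\pi\in\Pi$ and a utility $g:\mathcal S\times\mathcal A\to\mathbb R$, put
\[
Q_g^\pi(s,a)=\E_\pi\Big[\sum_{t\ge0}\gamma^tg(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big],\qquad
V_g^\pi(s)=\sum_a\pi(a|s)Q_g^\pi(s,a),
\]
and $A_g^\pi=Q_g^\pi-V_g^\pi$. With $s_0\sim\rho$, let $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=s)$ and $\nu^\pi(s,a)=d^\pi(s)\pi(a|s)$. The return is $J_g^\pi=\E_\rho[V_g^\pi]=\E_{\nu^\pi}[g]/(1-\gamma)$. We write $\pi^*$ for a solution of
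\[
\max_{\pi\in\Pi}J_r^\pi\quad\text{subject to}\quad J_c^\pi\ge0 .
\]

\begin{assumption}\label{as:slater}
Some $\bar\pi\in\Pi$ has $J_c^{\bar\pi}\ge\cs$, where $0<\cs\le1/(1-\gamma)$.
\end{assumption}

The policy class is $\{\pi_\theta:\theta\in\Rd\}$. Its score is $\phi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$, and its Fisher matrix is $F(\theta)=\E_{\nu^{\pi_\theta}}[\phi_\theta\phi_\theta^\top]$.

\section{Algorithm Design}

We recall the construction of \cite{MA}. Throughout, $\lm=4/[(1-\gamma)\cs]\ge4$ and $\Lambda=[0,\lm]$. The discounted entropy $\mathcal H(\pi)=J^\pi_{-\log\pi}$ lies between $0$ and $(\log A)/(1-\gamma)$. For $\tau\in[0,1]$, define
\[
\Lt(\pi,\lambda)=J_r^\pi+\lambda J_c^\pi+\tau\Big(\mathcal H(\pi)+\frac{\lambda^2}2\Big),\qquad
\pi_\tau^*\in\arg\max_{\pi\in\Pi}\ \min_{\lambda\in\Lambda}\Lt(\pi,\lambda).
\]
Abbreviate $\Lt(\theta,\lambda)=\Lt(\pi_\theta,\lambda)$ and $\nu^*=\nu^{\pi_\tau^*}$. The natural gradient is
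\[
\omega_\tau^*(\theta,\lambda)=F(\theta)^\dagger\nabla_\theta\Lt(\theta,\lambda).
\]
Lemma \ref{lem:reg} confirms that the maximizers and the gradient in these definitions exist.

Put $R=(\log A)/(1-\gamma)+\lm^2/2$. The regularizer lies in $[0,\tau R]$ and $\pi^*$ is feasible. Hence, for all $\pi\in\Pi$ and $\lambda\in\Lambda$,
\begin{equation}\label{eq:basic}
J_r^\pi+\lambda J_c^\pi\ge\Lt(\pi,\lambda)-\tau R,\qquad
\Lt(\pi_\tau^*,\lambda)\ge\min_{\lambda'\in\Lambda}\Lt(\pi^*,\lambda')\ge J_r^{\pi^*}.
\end{equation}
From now on, $g=r+\lambda c-\tau\log\pi_\theta$. The proof of Theorem \ref{thm:main} uses the next two paragraphs only to count samples.

\medskip
\noindent\textbf{Sampling procedure.} A rollout follows $\pi_\theta$ at times $0,\dots,T$, where $T$ is drawn independently with $\Pr(T=j)=(1-\gamma)\gamma^j$. One rollout from $\rho$ gives $\hat J_c=\sum_{j\le T}c(s_j,a_j)$ and $\hat s=s_T$. Summing $g$ along fresh rollouts from $\hat s$ and from each pair $(\hat s,a)$ gives $\hat V$ and $\hat Q(a)$. The procedure returns $\hat J_c$ and
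\[
\hat F=\sum_a\pi_\theta(a|\hat s)\phi_\theta(\hat s,a)\phi_\theta(\hat s,a)^\top,\qquad
\hat b=\frac1{1-\gamma}\sum_a\pi_\theta(a|\hat s)\big(\hat Q(a)-\hat V\big)\phi_\theta(\hat s,a).
\]

\noindent\textbf{PDR-ANPG.} In round $k=0,\dots,K-1$, set $x_0=v_0=0$. For $h=0,\dots,H-1$, draw a fresh sample $(\hat F_h,\hat b_h)$ at $(\theta_k,\lambda_k)$ and compute
\begin{align*}
y_h&=\alpha x_h+(1-\alpha)v_h, & \hat G_h&=\hat F_hy_h-\hat b_h,\\
x_{h+1}&=y_h-\delta\hat G_h, & v_{h+1}&=\beta y_h+(1-\beta)v_h-\xi\hat G_h .
\end{align*}
Then draw a fresh $\hat J_c$ and, with $\mathcal P_\Lambda$ the projection onto $\Lambda$, set
\[
\omega_k=\frac2H\sum_{H/2<h\le H}x_h,\qquad
\theta_{k+1}=\theta_k+\eta\omega_k,\qquad
\lambda_{k+1}=\mathcal P_\Lambda\big[(1-\eta\tau)\lambda_k-\eta\hat J_c\big].
\]

\section{Last-Iterate Convergence Analysis}

The remaining assumptions are Assumptions 2--4 of \cite{MA}, with the same quantifiers.

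\begin{assumption}\label{as:score}
For every $(s,a)$, the score $\phi_\theta(s,a)$ exists on $\Rd$, has norm at most $G$, and is $B$-Lipschitz in $\theta$.
\end{assumption}

\begin{assumption}\label{as:bias}
For all $\theta\in\Rd$, $\lambda\in\Lambda$ and $\tau\in[0,1]$,
\[
\E_{\nu^*}\Big[\Big(\omega_\tau^*(\theta,\lambda)\cdot\phi_\theta-\frac{A_g^{\pi_\theta}}{1-\gamma}\Big)^2\Big]\le\eb .
\]
\end{assumption}

\begin{assumption}\label{as:fisher}
There is $\mu_F>0$ with $F(\theta)\succeq\mu_FI$ for all $\theta\in\Rd$.
\end{assumption}

\subsection{Analysis of the Lagrangian}

Let $D(\theta)=\E_{\nu^*}[\log(\pi_\tau^*/\pi_\theta)]$. This is an average of KL divergences, so $D(\theta)\ge0$.

\begin{lemma}\label{lem:dom}
Let $\tau\in(0,1]$ and $\lambda\in\Lambda$. If Assumption \ref{as:score} holds and the inequality of Assumption \ref{as:bias} holds at $(\theta,\lambda,\tau)$, then
\[
\Lt(\pi_\tau^*,\lambda)-\Lt(\theta,\lambda)+\tau D(\theta)\le\E_{\nu^*}[\phi_\theta]\cdot\omega_\tau^*(\theta,\lambda)+\sqrt{\eb}.
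\]
\end{lemma}

Assumption \ref{as:fisher} gives $\|\omega_\tau^*\|\le\|\nabla_\theta\Lt\|/\mu_F$. Dropping $D(\theta)$, we obtain
\begin{equation}\label{eq:dom}
\Lt(\theta,\lambda)+\frac G{\mu_F}\|\nabla_\theta\Lt(\theta,\lambda)\|\ge\Lt(\pi_\tau^*,\lambda)-\sqrt{\eb}\qquad\text{for all }\theta\in\Rd .
\end{equation}
Such an inequality is normally applied near a maximum. It is equally valid near a minimum, and this lets us delete the gradient term.

\begin{lemma}\label{lem:down}
Let $f:\Rd\to\mathbb R$ be differentiable and bounded below, and let $C\ge0$. If $f+C\|\nabla f\|\ge M$ everywhere, then $f\ge M$ everywhere.
\end{lemma}

\subsection{Optimality Gap and Constraint Violation}

The last lemma separates a bound on the Lagrangian into bounds on the reward and the cost.

\begin{lemma}\label{lem:pen}
Let Assumption \ref{as:slater} hold and let $\zeta\ge0$. If a policy $\pi$ satisfies $J_r^\pi+\lambda J_c^\pi\ge J_r^{\pi^*}-\zeta$ for all $\lambda\in\Lambda$, then $J_r^{\pi^*}-J_r^\pi\le\zeta$ and $-J_c^\pi\le\zeta/3$.
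\end{lemma}

For $\epsilon\in(0,1)$ and $\eb<1$, the parameters prescribed in \cite{MA} are
\begin{equation}\label{eq:par}
\begin{gathered}
\tau=\max\{\epsilon,\eb^{1/6}\},\qquad\eta=\epsilon^2\tau,\qquad K=\frac2{\epsilon^2\tau^2},\qquad H=\frac{40G^2}{\mu_F}\log\frac1{\epsilon^2\tau},\\
\alpha=\frac{3\sqrt5G^2}{\mu_F+3\sqrt5G^2},\qquad\beta=\frac{\mu_F}{9G^2},\qquad\xi=\frac1{3\sqrt5G^2},\qquad\delta=\frac1{5G^2}.
\end{gathered}
\end{equation}
We round $K$ up to an integer and $H$ up to an even integer. Part (b) below is Theorem 1 of \cite{MA}, together with its sample complexity.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:slater}--\ref{as:fisher} hold.
\begin{enumerate}
\item[(a)] Every $\theta\in\Rd$ satisfies
\[
J_r^{\pi^*}-J_r^{\pi_\theta}\le\sqrt{\eb},\qquad -J_c^{\pi_\theta}\le\tfrac13\sqrt{\eb}.
\]
\item[(b)] Let $\epsilon\in(0,1)$ and $\eb<1$. From any starting point, PDR-ANPG with the parameters \eqref{eq:par} satisfies
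\[
J_r^{\pi^*}-\E\big[J_r^{\pi_{\theta_K}}\big]\le\cO(\epsilon+\eb^{1/6}),\qquad
\E\big[-J_c^{\pi_{\theta_K}}\big]\le\cO(\epsilon+\eb^{1/6}),
\]
and uses $\tilde\cO(\epsilon^{-2}\min\{\epsilon^{-2},\eb^{-1/3}\})$ samples in expectation.
\end{enumerate}
\end{theorem}

We add four remarks, none of which is needed for the proof.

Firstly, part (b) needs Assumption \ref{as:bias} only at the value of $\tau$ that the algorithm uses. The other values serve to obtain the sharper part (a).

Secondly, the parameters \eqref{eq:par} give $\eta\tau K=2$. The final estimate in \cite{MA} multiplies the initial error by $\exp(-\eta\tau K/2)$, which is then a constant. That argument thus needs an extra factor $\log(1/\epsilon)$ in $K$, which does not affect the $\tilde\cO$ bound. Our proof covers $K$ as printed.

Thirdly, the assumptions are consistent, and the gap bound in (a) is tight up to an absolute constant. Take one state, $\gamma=0$, actions $\{0,1,2\}$ and $0<z\le1/20$. Set
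\[
r(a)=z\mathbf 1(a=0),\qquad c\equiv1,\qquad
\pi_\theta(a)=\tfrac13\big(1+z\cos(\theta/z+2\pi a/3)\big),\quad\theta\in\mathbb R .
\]
The score is smooth, periodic and bounded by $2$, and $F(\theta)\ge1/(2+2z)$. Also $|A_g^{\pi_\theta}|\le z+\log\frac{1+z}{1-z}\le4z$. By Lemma \ref{lem:reg}, $\omega_\tau^*$ is the least-squares coefficient of $A_g^{\pi_\theta}$ on $\phi_\theta$, so the residual has mean square at most $16z^2$ under $\pi_\theta$. Since $\pi_\theta\ge1/6$, Assumption \ref{as:bias} holds with $\eb=100z^2$. Every $\pi_\theta$ has gap at least $z/2=\sqrt{\eb}/20$.

Finally, part (a) shows that the guarantee in (b) cannot distinguish PDR-ANPG from returning $\theta_0$. This is a property of the global assumptions. If they hold only on a subset of $\Rd$, the downhill point of Lemma \ref{lem:down} may lie outside it, and the algorithm matters. The potential method of \cite{DWZR,MA} then still gives the following bound. Our proof of it replaces the ASGD theorem by a direct contraction argument.

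\begin{theorem}[Supplement]\label{thm:local}
Let Assumptions \ref{as:slater} and \ref{as:score} hold, and require Assumptions \ref{as:bias} and \ref{as:fisher} only for $\theta$ in a Borel set $\Theta$. Run PDR-ANPG from $(\theta_0,\lambda_0)\in\Theta\times\Lambda$ with the parameters \eqref{eq:par}, except that $K\ge2\epsilon^{-2}\tau^{-2}\log(1/\epsilon)$. Then the expected optimality gap and constraint violation of $\pi_{\theta_K}$ are at most
\[
C\Big(\tau+\epsilon\sqrt{D(\theta_0)}+\Pr(\theta_k\notin\Theta\text{ for some }k<K)\Big),
\]
where $C$ depends only on $\gamma,A,\cs,G,B,\mu_F$.
\end{theorem}

\section{Conclusions}

The last-iterate theorem of \cite{MA} follows from gradient domination, a lower bound on the Lagrangian, and Slater's condition. The same argument improves its error to $\sqrt{\eb}$ for every policy in the class. A guarantee that reflects learning therefore needs weaker assumptions. Theorem \ref{thm:local} allows such assumptions, and we leave open how to bound its exit probability for natural policy classes.

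\appendix

\section{Proof of Lemma \ref{lem:dom}}\label{app:dom}

Every action distribution has entropy at most $\log A$, so $V_g^{\pi_\theta}$ is bounded. By the Bellman equation, so is $A_g^{\pi_\theta}-g$. Assumptions \ref{as:score} and \ref{as:bias} then show that $g$ is $\nu^*$-integrable. The performance difference identity (Lemma \ref{lem:occ}(a)) gives
\[
\frac{\E_{\nu^*}[A_g^{\pi_\theta}]}{1-\gamma}=J_g^{\pi_\tau^*}-J_g^{\pi_\theta}
=\Lt(\pi_\tau^*,\lambda)-\Lt(\theta,\lambda)+\frac{\tau D(\theta)}{1-\gamma},
\]
where the second equality uses $\E_{\nu^*}[-\log\pi_\theta]=(1-\gamma)\mathcal H(\pi_\tau^*)+D(\theta)$. By Assumption \ref{as:bias} and Cauchy--Schwarz, the left side is at most $\E_{\nu^*}[\phi_\theta]\cdot\omega_\tau^*(\theta,\lambda)+\sqrt{\eb}$. The last term on the right is at least $\tau D(\theta)$. \qed

\section{Proof of Lemma \ref{lem:down}}

Fix $\theta$ and $t>0$. The function $x\mapsto f(x)+t\sqrt{1+\|x-\theta\|^2}$ is continuous and tends to infinity with $\|x\|$, so it has a minimizer $x$. Comparing its values at $x$ and $\theta$ gives $f(x)\le f(\theta)$. Its gradient vanishes at $x$, which gives $\|\nabla f(x)\|\le t$. Therefore
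\[
M\le f(x)+C\|\nabla f(x)\|\le f(\theta)+Ct .
\]
Let $t\to0$. \qed

\section{Proof of Lemma \ref{lem:pen}}

The choice $\lambda=0$ gives the first claim. For the second, we may assume $v=-J_c^\pi>0$. Put $t=v/(v+\cs)$. By Lemma \ref{lem:occ}(b), some policy has occupancy measure $(1-t)\nu^\pi+t\nu^{\bar\pi}$. It is feasible, because its cost return is at least $-(1-t)v+t\cs=0$. Since $0\le r\le1$, it follows that
\[
J_r^{\pi^*}\ge(1-t)J_r^\pi\ge J_r^\pi-\frac v{(1-\gamma)\cs}=J_r^\pi-\frac{\lm v}4 .
\]
The hypothesis at $\lambda=\lm$ now yields $\lm v\le\lm v/4+\zeta$. As $\lm\ge4$, we get $v\le\zeta/3$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $\tau\in(0,1]$ and $\lambda\in\Lambda$. The function $\Lt(\cdot,\lambda)$ is differentiable on $\Rd$ and is at least $-\lambda/(1-\gamma)$. Apply Lemma \ref{lem:down} to \eqref{eq:dom}, and use \eqref{eq:basic} at both ends. For every $\theta$, this gives
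\[
J_r^{\pi_\theta}+\lambda J_c^{\pi_\theta}+\tau R\ \ge\ \Lt(\theta,\lambda)\ \ge\ \Lt(\pi_\tau^*,\lambda)-\sqrt{\eb}\ \ge\ J_r^{\pi^*}-\sqrt{\eb}.
\]
Since $\lambda\in\Lambda$ was arbitrary, Lemma \ref{lem:pen} shows that
\begin{equation}\label{eq:final}
J_r^{\pi^*}-J_r^{\pi_\theta}\le\sqrt{\eb}+\tau R,\qquad
-J_c^{\pi_\theta}\le\tfrac13\big(\sqrt{\eb}+\tau R\big).
\end{equation}
Letting $\tau\to0$ proves (a).

For (b), take $\tau$ from \eqref{eq:par}. Both right sides of \eqref{eq:final} are then at most $(1+R)(\epsilon+\eb^{1/6})$. Substitute $\theta=\theta_K$ and take expectations. The algorithm makes $K(H+1)(A+2)$ rollouts of mean length $1/(1-\gamma)$, and $\tau^{-2}=\min\{\epsilon^{-2},\eb^{-1/3}\}$. This gives the sample count. \qed

\section{Auxiliary Lemmas}\label{app:aux}

The facts below are standard \cite{KL,Alt,Sut}. We prove them for countable $\mathcal S$ to keep the paper self-contained.

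\begin{lemma}\label{lem:occ}
(a) If a utility $f$ is $\nu^\pi$-integrable and $V_f^{\pi'}$ is bounded, then $\E_{\nu^\pi}[A_f^{\pi'}]=(1-\gamma)(J_f^\pi-J_f^{\pi'})$.
(b) The set $\{\nu^\pi:\pi\in\Pi\}$ is convex.
\end{lemma}

\begin{proof}
Splitting off the term $t=0$ in the definition of $d^\pi$ gives
\begin{equation}\label{eq:flow}
d^\pi=(1-\gamma)\rho+\gamma\sum_{s,a}\nu^\pi(s,a)P(\cdot|s,a).
\end{equation}
(a) Write $V=V_f^{\pi'}$ and average $A_f^{\pi'}=f+\gamma PV-V$ under $\nu^\pi$. By \eqref{eq:flow}, the last two terms contribute $-(1-\gamma)\E_\rho[V]$.

(b) Let $\nu$ be a mixture of two occupancy measures, let $d$ be its state marginal, and choose $\pi$ with $\nu(s,a)=d(s)\pi(a|s)$. By \eqref{eq:flow}, both $d$ and $d^\pi$ are fixed points of $x\mapsto(1-\gamma)\rho+\gamma\sum_{s,a}x(s)\pi(a|s)P(\cdot|s,a)$. This map is a contraction on $\ell^1$, so $d=d^\pi$ and $\nu=\nu^\pi$.
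\end{proof}

\begin{lemma}\label{lem:reg}
Under Assumptions \ref{as:slater} and \ref{as:score}, the policies $\pi^*$ and $\pi_\tau^*$ exist, and $\Lt(\cdot,\lambda)$ is differentiable on $\Rd$ with gradient $\E_{\nu^{\pi_\theta}}[Q_g^{\pi_\theta}\phi_\theta]/(1-\gamma)$.
\end{lemma}

\begin{proof}
The set $\Pi$ is compact and metrizable under pointwise convergence. By Scheff\'e's lemma, the law of a path of fixed length depends continuously on $\pi$ in total variation. The mean reward, mean cost and entropy at a state are uniformly bounded and continuous in $\pi$. Hence $J_r^\pi$, $J_c^\pi$ and $\mathcal H(\pi)$ are continuous, and both maxima are attained.

Next, $\Lt(\theta,\lambda)=\tau\lambda^2/2+\sum_t\gamma^t\E_{\pi_\theta}[g(s_t,a_t)]$, and $\E_{\pi_\theta}|g(s_t,a_t)|\le1+\lambda+\log A$. Moving $\theta$ by at most $1$ changes $g$ by at most $G$, and changes the probability of a path $(s_0,\dots,a_t)$ by a factor of at most $e^{(t+1)G}$. Dominated convergence thus allows us to differentiate each expectation. Since $\nabla_\theta g=-\tau\phi_\theta$ has mean zero, the result is $\E_{\pi_\theta}[g(s_t,a_t)\sum_{j\le t}\phi_\theta(s_j,a_j)]$. This is $\cO(t+1)$ uniformly in $\theta$, so the series can be differentiated termwise. Exchanging the sums over $j$ and $t$ gives the formula.
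\end{proof}

\section{Proof of Theorem \ref{thm:local}}

This appendix plays no part in Theorem \ref{thm:main}. Implied constants depend only on $\gamma,A,\cs,G,B,\mu_F$. In Steps 1, 2 and 4, expectations are conditional on the history before round $k$, and $\theta_k\in\Theta$. Write $\omega^*=\omega_\tau^*(\theta_k,\lambda_k)$ and $F=F(\theta_k)$.

\medskip
\noindent\textbf{Step 1: The sampler.} The law of $T$ gives $\hat s\sim d^{\pi_{\theta_k}}$ and makes $\hat J_c$ and $\hat Q(a)$ unbiased. The term $\hat V$ cancels from $\hat b$, because the score has mean zero at each state. Thus $\E\hat F=F$ and, by Lemma \ref{lem:reg}, $\E\hat b=F\omega^*$. Also $0\preceq\hat F\preceq G^2I$.

Since $x\log^2x\le1$ on $[0,1]$, every state has $\sum_a\pi_{\theta_k}(a|s)g(s,a)^2\le M$, where $M=2(1+\lm)^2+2A$. Cauchy--Schwarz gives $\E\|\hat b\|^2\le G^2M\,\E[(T+1)^2]/(1-\gamma)^2$. Hence $\E\|\hat b\|^2$ and $\|\omega^*\|$ are $\cO(1)$, as is $\E\hat J_c^2\le\E[(T+1)^2]$.

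\medskip
\noindent\textbf{Step 2: The inner loop.} Put $m=\mu_F/G^2\le1$ and $q=\xi/\delta=\sqrt5/3$. Define $u_h$ by $v_h=qx_h+(1-q)u_h$. The stochastic gradient cancels from $v_{h+1}-qx_{h+1}$, and the updates become
\[
y_h=(1-p_1)x_h+p_1u_h,\qquad u_{h+1}=(1-p_2)u_h+p_2x_h,
\]
\[
x_{h+1}-\omega^*=(I-\delta\hat F_h)(y_h-\omega^*)+n_h,\qquad n_h=\delta(\hat b_h-\hat F_h\omega^*).
\]
Here $p_1=(1-\alpha)(1-q)\in[0,m/25]$ and $p_2=\alpha\beta+q(1-\alpha)=2\alpha m/9\in[m/6,1]$. The first two updates are therefore convex combinations.

Let $|X|$ denote either of the seminorms $\|\E X\|$ and $(\E\|X\|^2)^{1/2}$. The matrix $\hat F_h$ is independent of $y_h$, and
\[
\|I-\delta F\|\le1-\tfrac m5,\qquad
\E[(I-\delta\hat F_h)^2]\preceq I-(2\delta-\delta^2G^2)F\preceq\big(1-\tfrac{9m}{25}\big)I .
\]
In both seminorms, then, $|(I-\delta\hat F_h)(y_h-\omega^*)|\le(1-m/6)|y_h-\omega^*|$. Set $N_h=\max\{|x_h-\omega^*|,\frac12|u_h-\omega^*|\}$, so that $N_0=\|\omega^*\|$. The triangle inequality gives
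\[
N_{h+1}\le\max\Big\{\big(1-\tfrac m6\big)(1+p_1),\ 1-\tfrac{p_2}2\Big\}N_h+|n_h|\le\big(1-\tfrac m{12}\big)N_h+|n_h| .
\]
By Step 1, $|n_h|$ is zero in the first seminorm and $\cO(1)$ in the second. Iterating, and averaging over $H/2<h\le H$, we obtain
\begin{equation}\label{eq:inner}
\|\E\omega_k-\omega^*\|\le e^{-mH/24}\|\omega^*\|=\cO(\eta),\qquad\E\|\omega_k\|^2=\cO(1).
\end{equation}

\noindent\textbf{Step 3: A saddle point.} The function $\varphi(x)=\min_{\lambda\in\Lambda}(\lambda x+\tau\lambda^2/2)$ is differentiable, and its derivative is the minimizer $\mathcal P_\Lambda(-x/\tau)$. Put $\lambda^\circ=\varphi'(J_c^{\pi_\tau^*})$ and $U(\pi)=J_r^\pi+\tau\mathcal H(\pi)$. By definition, $\pi_\tau^*$ maximizes $U(\pi)+\varphi(J_c^\pi)$. Conditional entropy is concave in the joint law, so $U$ is concave in the occupancy measure. By Lemma \ref{lem:occ}(b), for any $\pi$ the function
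\[
t\mapsto(1-t)U(\pi_\tau^*)+tU(\pi)+\varphi\big((1-t)J_c^{\pi_\tau^*}+tJ_c^\pi\big)
\]
is therefore maximized on $[0,1]$ at $t=0$. Its derivative there is nonpositive. Together with the choice of $\lambda^\circ$, this gives
\begin{equation}\label{eq:saddle}
\Lt(\pi,\lambda^\circ)\le\Lt(\pi_\tau^*,\lambda^\circ)\le\Lt(\pi_\tau^*,\lambda)\qquad(\pi\in\Pi,\ \lambda\in\Lambda).
\end{equation}

\noindent\textbf{Step 4: The outer loop.} The Lipschitz bound on the score gives
\[
D(\theta_{k+1})\le D(\theta_k)-\eta\,\E_{\nu^*}[\phi_{\theta_k}]\cdot\omega_k+\tfrac12B\eta^2\|\omega_k\|^2 .
\]
By \eqref{eq:inner} and Lemma \ref{lem:dom},
\[
\E D(\theta_{k+1})\le(1-\eta\tau)D(\theta_k)-\eta\big[\Lt(\pi_\tau^*,\lambda_k)-\Lt(\theta_k,\lambda_k)\big]+\eta\sqrt{\eb}+\cO(\eta^2).
\]
Dropping the projection in the dual update and expanding the square gives
\[
\tfrac12\E(\lambda_{k+1}-\lambda^\circ)^2\le\tfrac12(1-\eta\tau)(\lambda_k-\lambda^\circ)^2-\eta\big[\Lt(\theta_k,\lambda_k)-\Lt(\theta_k,\lambda^\circ)\big]+\cO(\eta^2).
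\]
The two brackets have a nonnegative sum by \eqref{eq:saddle}. Moreover, $\sqrt{\eb}\le\tau^3$ and $\eta\le\tau^3$. Hence $\Phi_k=D(\theta_k)+\frac12(\lambda_k-\lambda^\circ)^2$ satisfies
\[
\E\Phi_{k+1}\le(1-\eta\tau)\Phi_k+\cO(\eta\tau^3).
\]

\noindent\textbf{Step 5: Conclusion.} Let $\chi_k$ be the indicator that $\theta_0,\dots,\theta_{k-1}\in\Theta$. Then $\chi_{k+1}\le\chi_k$, and $\chi_{k+1}$ is known before round $k$. Multiply the last inequality by $\chi_{k+1}$, take full expectations and iterate:
\[
\E[\chi_KD(\theta_K)]\le e^{-\eta\tau K}\Phi_0+\cO(\tau^2)\le\epsilon^2D(\theta_0)+\cO(\tau^2).
\]
For $f\in\{r,c\}$ we have $|Q_f^{\pi_\theta}|\le1/(1-\gamma)$. Lemma \ref{lem:occ}(a) and Pinsker's inequality therefore give
\[
J_f^{\pi_\tau^*}-J_f^{\pi_\theta}\le\frac{\E_{s\sim d^{\pi_\tau^*}}\|\pi_\tau^*(\cdot|s)-\pi_\theta(\cdot|s)\|_1}{(1-\gamma)^2}\le\frac{\sqrt{2D(\theta)}}{(1-\gamma)^2}.
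\]
By \eqref{eq:basic} and Lemma \ref{lem:pen}, the gap and violation of $\pi_\tau^*$ are at most $\tau R$. Use these bounds and Jensen's inequality on the event $\chi_K=1$. On its complement, the gap and violation are at most $1/(1-\gamma)$. \qed

\end{document}
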